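\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\disc}{\mathit{disc}}
\newcommand{\TOT}{\mathit{TOT}}
\newcommand{\HDL}{\mathit{HDL}}
\newcommand{\LDL}{\mathit{LDL}}
\newcommand{\VLDL}{\mathit{VLDL}}
\newcommand{\TRI}{\mathit{TRI}}

\title{Coherent Rules for Ambiguous Interventions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a causal model with constraints, a variable such as total cholesterol can be tied to others by definition. An intervention on it is ambiguous until we say which equations to disconnect and how to divide the change. We ask whether a general rule can make these choices. We consider real-valued models with an invertible Jacobian at the actual state, extended by a rich family of derived variables (the piecewise-linear ones suffice). A rule is \emph{coherent} if it gives each consistent intervention one outcome, satisfies effectiveness and composition, respects the equations under ordinary interventions, and responds differentiably to small changes in one or two linear aggregates. We prove that every coherent rule sorts the variables into levels compatible with the causal order, and that, to first order, an intervention on a linear aggregate disconnects only those of its components that come in the last level it meets. Unless a level has exactly two variables, the change is divided within it by weighted least squares, and direct effects within it must be reciprocal. We construct coherent rules for all continuously differentiable acyclic models and determine exactly which linear models have one. A one-way feedback loop on three variables has none, however weak the feedback.
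\end{abstract}

\section{Introduction}

Many quantities that we would like to intervene on are defined in terms of others. Total cholesterol ($\TOT$) is the sum of $\HDL$, $\LDL$, and $\VLDL$ cholesterol, and body-mass index is a function of height and weight. Beckers, Halpern, and Hitchcock \cite{BHH} (BHH from now on) showed how to put such quantities in the same causal model as their components, by adding constraints. But giving $\TOT$ a new value contradicts the equations for its components, so some of these equations have to go. BHH introduce an operation that \emph{disconnects} a variable from its equation, and leave it to the modeler to say where to apply it. If several components are disconnected, there are typically many solutions, and the intervention is \emph{ambiguous} in the sense of Spirtes and Scheines \cite{SS}.

One might hope to settle these choices once, by a rule. There is no shortage of candidates:
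\begin{itemize}
\item disconnect the component that comes last in some fixed order;
\item share the change among the components in fixed proportions;
\item violate the equations as little as possible, according to some measure.
\end{itemize}
BHH ask for a systematic account of which interventions are meaningful and have solutions. We take up one form of this question. Which rules give \emph{every} consistent intervention a single outcome while keeping the usual logic of interventions, and which models have such a rule?

We work with real-valued variables whose equations have an invertible Jacobian at the actual state, and we require the rule to handle a rich family of derived variables, for example, all the piecewise-linear ones. We call a rule \emph{coherent} if it satisfies the effectiveness and composition axioms \cite{GP,Hal00}, respects the equations under ordinary interventions, and responds differentiably to small changes in one or two linear aggregates. These conditions do not mention a causal order, a distance, or disconnection. Nevertheless, they force all three.

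Specifically, we show that a coherent rule sorts the variables into levels, with no direct effect of a later level on an earlier one. To first order, an intervention on a linear aggregate disconnects only its components in the last level that it meets. Within a level, the change is divided by weighted least squares, and direct effects must be reciprocal. Levels with exactly two variables are the one exception to this last statement, and the exception is real. In the other direction, we construct coherent rules for a class of models that includes all continuously differentiable acyclic ones. Together, these results have the following consequences.
\begin{itemize}
\item In an acyclic model, if a linear aggregate involves both a cause and its effect, then intervening on it leaves the cause unchanged to first order, unless the two form a level by themselves.
\item A linear model has a coherent rule exactly if each of its feedback components either has a positive-definite matrix that is symmetric up to positive weights, or consists of two variables with loop gain less than 1 in absolute value. The loop $X\to Y\to Z\to X$ has no coherent rule, however weak it is.
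\item With three or more variables, a single one-way direct effect rules out every coherent rule whose responses are bounded.
\end{itemize}
So the disconnection operation of BHH reappears in every coherent rule, and for some very simple models no such rule can replace the modeler's choice.

Two lines of earlier work are especially close. Halpern \cite{Hal13} and Zhang \cite{Zhang} studied when a causal model can be described by a closeness order on worlds. Our obstruction is different from theirs, since the loop above does have such an order when the feedback is weak (Example~\ref{ex:needed}). Csisz\'ar \cite{Csi} derived least squares from axioms for selecting a point of an affine subspace. His axioms include continuity in the subspace, which we cannot assume: with three or more variables, it is incompatible with coherence and one-way causation. We return to these connections in Section~\ref{sec:discussion}.

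Section~\ref{sec:review} describes the models that we consider, and Section~\ref{sec:rules} defines coherent rules. Section~\ref{sec:structure} proves the structure theorem, and Section~\ref{sec:existence} shows when coherent rules exist. Section~\ref{sec:discussion} discusses related work and what remains open.

\section{Causal Models With Constraints}\label{sec:review}

A \emph{causal model with constraints} \cite{BHH} consists of exogenous and endogenous variables, equations for some of the endogenous variables, and a set of allowed joint settings. Given a context (a setting of the exogenous variables), the solutions of the intervention $\disc(\vec X),\vec Y\gets\vec y$ are the allowed settings in which $\vec Y=\vec y$ and the equations of all variables outside $\vec X$ and $\vec Y$ hold. We fix a context throughout and omit it from the notation.

Our models have $n$ \emph{base variables} $X_1,\dots,X_n$, each with range $\RR$. A \emph{state} is a vector $x\in\RR^n$. Each $X_i$ has an equation $X_i=F_i(X_1,\dots,X_n)$, where $F_i$ does not depend on its $i$th argument. Cycles are allowed. We fix a solution of the equations, the \emph{actual state}, and choose origins so that it is $0$. The \emph{residual}
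\[
r(x)=x-F(x)
\]
records how far each equation is from holding at $x$. We assume throughout that $F$ is differentiable at $0$ and that the Jacobian
\[
A=r'(0)
\]
is invertible; invertibility is automatic if the equations are acyclic. The diagonal entries of $A$ are 1. The \emph{graph} of the model has an edge from $X_k$ to $X_i$ if $k\neq i$ and $A_{ik}\neq0$. Thus, it records the direct effects that have a nonzero derivative at the actual state. The model is \emph{linear} if $r(x)=Ax$.

We identify base variables with their indices. For a set $S$ of them, $x_S$ is the restriction of $x$ to $S$, $A_S$ is the corresponding principal submatrix, and $\RR^S$ is the space of vectors that vanish outside $S$. We identify a vector $a$ with the linear function $a(x)=a^{\top}x$.

The model also has a \emph{derived variable} $Z_g$ for each member $g$ of a family $\G$ of continuous functions from $\RR^n$ to $\RR$. It has no equation, and is tied to the base variables by the constraint $Z_g=g(X_1,\dots,X_n)$. We identify $Z_g$ with $g$, and $X_i$ with the $i$th coordinate function. If $g$ is linear, we call it a \emph{linear aggregate}.

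We say that $\G$ is \emph{rich} if it contains all linear functions, and every nonempty finite union of closed polyhedra is a level set of one of its members. The functions built from affine functions using $\max$ and $\min$ form a rich family. So do the smooth functions, and so do the continuous functions. A rich family is infinite, but each intervention mentions only finitely many variables.

\section{Rules for Ambiguous Interventions}\label{sec:rules}

An \emph{intervention} $I$ is a finite set of assignments $g\gets t$, with $g\in\G$ and $t\in\RR$. Let $[I]$ be the set of states that satisfy all of them; $I$ is \emph{consistent} if $[I]\neq\emptyset$. A \emph{rule} $s$ assigns a state $s(I)$, the \emph{outcome}, to each consistent intervention. In the language of BHH, the rule disconnects the variables whose residual at $s(I)$ is nonzero (other than those that $I$ sets directly), and then picks a solution.

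\begin{definition}
A rule $s$ is \emph{coherent} if it satisfies the following conditions.
\begin{itemize}
\item[R1.] $s(I)\in[I]$. \hfill (effectiveness)
\item[R2.] If $g(s(I))=t$, then $s(I\cup\{g\gets t\})=s(I)$. \hfill (composition)
\item[R3.] $s(\emptyset)=0$, and if $I$ sets only the base variables in $S$, then $r_i(s(I))=0$ for all $i\notin S$. \hfill (conservativity)
\item[R4.] For all linearly independent linear aggregates $a$ and $b$, the map $(t,t')\mapsto s(a\gets t,b\gets t')$ is differentiable at $(0,0)$; for each nonzero linear aggregate $a$, the map $t\mapsto s(a\gets t)$ is differentiable at $0$. \hfill (differentiability)
\end{itemize}
\end{definition}

A few remarks may help.
\begin{itemize}
\item R1 and R2 are the axioms D4 and D3 of BHH, specialized to unique outcomes. R3 says that ordinary interventions keep their meaning.
\item R4 says that small changes have approximately proportional effects, and that the effects of two small changes approximately add. It concerns one aggregate, or one pair, at a time. We assume nothing about how the outcome varies with the coefficients of the aggregate, not even measurability.
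\item A rule may depend on the model and the context in any way at all.
\end{itemize}

Given a rule and $g\in\G$, write $\sigma_g(t)=s(g\gets g(0)+t)$. We say that $g$ is \emph{regular} if it is differentiable at $0$ with nonzero gradient and $\sigma_g$ is differentiable at $0$. By R4, all nonzero linear aggregates are regular. For regular $g$, the \emph{response} $u_g=\sigma_g'(0)$ gives the change in the base variables per unit change in $g$. The \emph{shift} $Au_g$ is the derivative of $r(\sigma_g(t))$ at $0$. It tells us which equations the rule overrides, and by how much.

\begin{example}\label{ex:chol}
In the cholesterol model of BHH, diet affects $\HDL$, $\LDL$, and $\VLDL$, and $\VLDL$ affects the triglyceride level $\TRI$. Suppose that intervening on $\TOT$ shifts the equations of all three components. We shall see that the proportions then also determine the responses to $\LDL+\VLDL$ and to every other linear combination of the three. Now consider $\LDL+\VLDL-\TRI/5$, which is what we get if we estimate $\LDL$ by subtracting $\HDL$ and a fifth of $\TRI$ from $\TOT$. We shall see that a coherent rule must change this estimate through the equation for $\TRI$ alone, leaving the true $\LDL$ unchanged to first order.
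\end{example}

\begin{example}\label{ex:loop}
Consider the equations
\[
X_1=\varepsilon X_3,\qquad X_2=\varepsilon X_1,\qquad X_3=\varepsilon X_2,
\]
where $0<|\varepsilon|<1$. The model is stable, and every ordinary intervention has a unique solution that depends linearly on the values set. We shall see that it has no coherent rule for any rich $\G$.
\end{example}

\section{The structure of coherent rules}\label{sec:structure}

Call a square matrix $B$ \emph{reciprocal} if $DB$ is symmetric and positive definite for some diagonal matrix $D$ with positive diagonal entries, which we call the \emph{weights}. If $A_L$ is reciprocal, then every edge within $L$ is matched by an edge in the opposite direction. If there are no edges within $L$, then $A_L$ is the identity, and it is reciprocal with any weights.

\begin{theorem}\label{thm:structure}
Suppose that $\G$ is rich and $s$ is coherent. Then there are a partition of the base variables into \emph{levels} $L_1,\dots,L_m$ and positive weights $d_1,\dots,d_n$ with the following properties.
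\begin{itemize}
\item[(a)] No edge goes from a later level to an earlier one.
\item[(b)] If $|L_j|\neq2$, then $D_jA_{L_j}$ is symmetric and positive definite, where $D_j=\mathrm{diag}(d_i:i\in L_j)$.
\item[(c)] Let $g$ be a regular function of the variables in $S$, whose gradient $a$ at $0$ has $a_i\neq0$ for all $i\in S$. Let $L_j$ be the last level that meets $S$. Then the response $u_g$ vanishes on $L_1,\dots,L_{j-1}$, and the shift $Au_g$ vanishes outside $S\cap L_j$. If $|L_j|\neq2$, then for $i\in L_j$,
\[
(Au_g)_i=\lambda\,\frac{a_i}{d_i},\qquad\text{where }\ \frac1\lambda=a_{L_j}^{\top}(D_jA_{L_j})^{-1}a_{L_j}.
\]
\end{itemize}
\end{theorem}

Part (c) says that, to first order, the outcome is a solution of $\disc(S\cap L_j),\,g\gets t$. The last formula says that it is the solution that minimizes the quadratic form $D_jA_{L_j}$ on $L_j$. If the responses are linear in $t$ and the model is linear, then these statements are exact for linear aggregates.

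The idea of the proof is as follows. Composition makes $s$ choose the least state in some order. Each intervention then gives a map that moves states down this order, and the derivatives of these maps are projections. The levels come from the subspaces that all the projections preserve. On each level with at least three variables, we find a norm that none of the projections increases. We then apply the following result.

\medskip\noindent\textbf{Kakutani's theorem} \cite{Kak,Amir}. \emph{If a real normed space has dimension at least 3, and each of its two-dimensional subspaces is the range of a linear projection of norm 1, then its norm comes from an inner product.}

\medskip
In the four lemmas below, $\G$ is rich and $s$ is coherent. The first is a standard argument from the theory of choice \cite{Arrow}.

\begin{lemma}\label{lem:order}
There is a total order $\preceq$ on $\RR^n$, with least element $0$, such that $s(I)$ is the least element of $[I]$ for every consistent $I$.
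\end{lemma}

\begin{proof}
Suppose that $s(I)\in[J]\subseteq[I]$. Adding the assignments in $J$ one at a time and using R2 gives $s(I\cup J)=s(I)$. By R1, $s(J)\in[I]$, so in the same way $s(I\cup J)=s(J)$. Thus $s(J)=s(I)$. In particular, $s(I)$ depends only on $[I]$.

By richness, every nonempty finite set of states has the form $[I]$. Write $x\preceq y$ if $x$ is the outcome for $\{x,y\}$. This relation is total and antisymmetric. By the first paragraph, $s(I)\preceq y$ for all $y\in[I]$. Applying this to three-element sets shows that there are no cycles of length three, so $\preceq$ is transitive. Finally, $s(\emptyset)=0$.
\end{proof}

For regular $g$ with gradient $a$ at $0$, let $p_g(x)$ be the least state $y$ such that $g(y)=g(x)$. Then $p_g(0)=0$ and $p_g(x)\preceq x$. Since $p_g(x)=\sigma_g(g(x)-g(0))$, its derivative at $0$ is given by
\[
P_gx=a(x)\,u_g .
\]
Differentiating $g(\sigma_g(t))=g(0)+t$ gives $a(u_g)=1$, so $P_g$ is a projection. Similarly, for linearly independent linear aggregates $a$ and $b$, let $p_{a,b}(x)$ be the least state that agrees with $x$ on $a$ and $b$. By R4, it has a derivative $P_{a,b}$ at $0$. This matrix has rank at most 2, and satisfies $a\circ P_{a,b}=a$ and $b\circ P_{a,b}=b$.

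Let $\Sigma$ consist of all finite products of the matrices $P_g$ and $P_{a,b}$, including the identity. By the chain rule, each $T\in\Sigma$ is the derivative at $0$ of a map $\tau$ such that $\tau(0)=0$ and $\tau(x)\preceq x$ for all $x$. For a nonzero linear aggregate $a$, define
\[
\Lambda_a=\{a(Tu_a):T\in\Sigma\}.
\]
Intuitively, these are the factors by which a sequence of interventions can multiply a small change in $a$. The set $\Lambda_a$ is closed under multiplication, since $a(TP_aT'u_a)=a(Tu_a)\,a(T'u_a)$.

\begin{lemma}\label{lem:gain}
$\Lambda_a$ does not contain numbers $\mu$ and $\eta$ with $0<|\mu|<1<|\eta|$.
\end{lemma}

\begin{proof}
Suppose that it does. By squaring, we can assume that $0<\mu<1<\eta$. Let $\eta=a(Tu_a)$, let $\tau$ be a map for $T$ as above, and put $f(t)=a(\tau(\sigma_a(t)))$. Then $f(t)=\eta t+o(t)$, and
\[
\sigma_a(f(t))=p_a(\tau(\sigma_a(t)))\preceq\sigma_a(t).
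\]
In the same way, we get $h(t)=\mu t+o(t)$ with $\sigma_a(h(t))\preceq\sigma_a(t)$. Choose $\delta>0$ such that $t<f(t)\le2\eta t$ and $\mu t/2\le h(t)<t$ whenever $0<t\le\delta$.

By richness, the slab $\{x:\mu\delta/(4\eta)\le a(x)\le\delta\}$ has a least element. This element is least in its own level set of $a$, so it has the form $\sigma_a(t)$. If $t\le\delta/(2\eta)$, then $\sigma_a(f(t))$ is a different element of the slab. Otherwise, $\sigma_a(h(t))$ is. Either way, $\sigma_a(t)$ is not least, a contradiction.
\end{proof}

Call a subspace $W\subseteq\RR^n$ \emph{invariant} if $TW\subseteq W$ for all $T\in\Sigma$. Applying $P_g$ to a suitable element of $W$ shows that
\begin{equation}\label{eq:inv}
\text{if $W$ is invariant and the gradient of $g$ is not zero on $W$, then }u_g\in W,
\end{equation}
for all regular $g$.

\begin{lemma}\label{lem:chain}
The invariant subspaces are totally ordered by inclusion. Each has the form $\RR^S$, where $A\RR^S=\RR^S$.
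\end{lemma}

\begin{proof}
Suppose that $W$ and $W'$ are invariant and neither contains the other. A real vector space is not the union of two proper subspaces, so some linear $a$ vanishes on $W\cap W'$ but on neither $W$ nor $W'$. By \eqref{eq:inv}, $u_a\in W\cap W'$. This contradicts $a(u_a)=1$.

Next, let $u_i$ be the response to $X_i$, and let $e_i$ be the $i$th unit vector. By R3, $Au_i$ vanishes outside $\{i\}$. Since $u_i\neq0$ and $A$ is invertible,
\begin{equation}\label{eq:base}
Au_i=c_ie_i\quad\text{for some }c_i\neq0 .
\end{equation}
In particular, $u_1,\dots,u_n$ are linearly independent. Given an invariant $W$, let $S$ be the set of coordinates that are not identically zero on $W$. Then $W\subseteq\RR^S$, and $u_i\in W$ for all $i\in S$ by \eqref{eq:inv}. Counting dimensions shows that $W=\RR^S$ and that these $u_i$ span $W$. By \eqref{eq:base}, $AW=\RR^S$.
\end{proof}

We can now define the levels. List the invariant subspaces as
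\[
\RR^n=W_1\supsetneq W_2\supsetneq\dots\supsetneq W_{m+1}=\{0\},
\]
and define $L_1,\dots,L_m$ by $W_j=\RR^{L_j\cup\dots\cup L_m}$. Say that a regular $g$ \emph{has level $j$} if $L_j$ is the last level on which its gradient has a nonzero entry. In that case, the gradient vanishes on $W_{j+1}$, and $u_g\in W_j$ by \eqref{eq:inv}.

Fix $j$, and identify $E=W_j/W_{j+1}$ with $\RR^{L_j}$. We use bars for the vectors, linear functions, and matrices induced on $E$. If $g$ has level $j$ and gradient $a$, then $\bar P_gx=\bar a(x)\bar u_g$ and $\bar a(\bar u_g)=1$. Every nonzero linear function on $E$ is $\bar b$ for a linear aggregate $b$ supported on $L_j$. No invariant subspace lies strictly between $W_{j+1}$ and $W_j$, so
\begin{equation}\label{eq:irr}
\text{for every nonzero $x\in E$, the set $\{\bar Tx:T\in\Sigma\}$ spans $E$.}
\end{equation}

\begin{lemma}\label{lem:euclid}
If $|L_j|\ge3$, then $E$ has an inner product for which $\bar P_g$ is an orthogonal projection whenever $g$ is regular and has level $j$.
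\end{lemma}

\begin{proof}
Fix a nonzero linear aggregate $a$ supported on $L_j$, and let $O=\{\bar T\bar u_a:T\in\Sigma\}$. Then $\Lambda_a=\bar a(O)$, and $O$ spans $E$ by \eqref{eq:irr}. We proceed in four steps.

\emph{Step 1: $O$ is not contained in countably many lines through $0$.} Suppose that it is contained in the lines $\ell_1,\ell_2,\dots$. Choose a basis $v_1,\dots,v_{|L_j|}$ of $E$ from $O$. There are linearly independent $b$ and $b'$, supported on $L_j$, such that $(\bar b,\bar b'):E\to\RR^2$ is injective on each of the subspaces $\RR v_i+\ell_k$. Indeed, these are countably many subspaces of dimension at most 2, and each requirement fails only for a set of pairs $(b,b')$ of measure zero.

Let $P=\bar P_{b,b'}$. Since $Pv_i\in O$, the vector $Pv_i-v_i$ lies in one of these subspaces. Both $\bar b$ and $\bar b'$ vanish on it, so it is zero. Hence $P$ is the identity on $E$. But $P$ has rank at most 2 and $\dim E\ge3$, a contradiction.

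\emph{Step 2: $\Lambda_a$ contains a number $\mu$ with $0<|\mu|<1$.} By Step 1, some ball contains infinitely many pairwise nonparallel nonzero elements of $O$. Choose a sequence $y_1,y_2,\dots$ of them that converges, say to $y$. Fix a basis of the space of linear functions on $E$ that vanish at $y$. At most one $y_k$ lies in $\RR y$, and at each of the others some member of the basis is nonzero. So there is a $\bar b$ such that $\bar b(y)=0$ and $\bar b(y_k)\neq0$ for infinitely many $k$. By \eqref{eq:irr}, there is a $T\in\Sigma$ with $\bar a(\bar T\bar u_b)\neq0$. The numbers
\[
\bar a(\bar T\bar P_by_k)=\bar b(y_k)\,\bar a(\bar T\bar u_b)
\]
belong to $\Lambda_a$ and tend to $0$, and infinitely many of them are nonzero.

\emph{Step 3: there is a norm on $E$ that no $\bar T$ increases.} By Step 2 and Lemma~\ref{lem:gain}, $\Lambda_a\subseteq[-1,1]$. Define
\[
\|x\|=\sup_{T\in\Sigma}|\bar a(\bar Tx)| .
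\]
This is at most 1 on $O$, so it is finite on $E$. It is positive for $x\neq0$ by \eqref{eq:irr}. Thus it is a norm. Since $\Sigma$ is closed under products, $\|\bar Tx\|\le\|x\|$ for all $T\in\Sigma$.

\emph{Step 4: this norm is Euclidean.} Take a two-dimensional subspace of the dual space $E^*$, with basis $\bar b,\bar b'$. The adjoint of $\bar P_{b,b'}$ fixes $\bar b$ and $\bar b'$ and has rank at most 2, so it is a projection onto this subspace. It has norm 1 by Step 3. By Kakutani's theorem, $E^*$ is Euclidean, and hence so is $E$. Finally, a projection that does not increase a Euclidean norm is orthogonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Part (a) holds because $AW_j=W_j$ for all $j$. It follows that each $A_{L_j}$ is invertible, and that $(Au)_{L_j}=A_{L_j}\bar u$ for $u\in W_j$.

Suppose that $|L_j|\neq2$. Let $Q$ be the matrix of the inner product given by Lemma~\ref{lem:euclid}, or let $Q=(1)$ if $|L_j|=1$. If $g$ is regular of level $j$ with gradient $a$, then $\bar u_g$ is orthogonal to the kernel of $\bar a$. Therefore
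\begin{equation}\label{eq:normal}
Q\bar u_g=\lambda\,a_{L_j}
\end{equation}
for some $\lambda$, and $\bar a(\bar u_g)=1$ gives $1/\lambda=a_{L_j}^{\top}Q^{-1}a_{L_j}$. Now take $g=X_i$ for $i\in L_j$. By \eqref{eq:base}, $\bar u_i=c_iA_{L_j}^{-1}e_i$, so \eqref{eq:normal} says that $QA_{L_j}^{-1}e_i$ is a multiple of $e_i$. Hence $Q=D_jA_{L_j}$ for a diagonal matrix $D_j$. Since $A$ has unit diagonal, its entries are $d_i=Q_{ii}>0$. This proves (b). The weights in levels of size 2 play no role, and we set them to 1.

For (c), note that $g$ has level $j$, so $u_g\in W_j$ and $Au_g\in W_j$. Let $x=\sigma_g(t)$. Every state that agrees with $x$ on $S$ has the same value of $g$, so $x$ is the least such state. Thus $x$ is also the outcome of the ordinary intervention that sets the variables in $S$ to $x_S$. By R3, $r_i(\sigma_g(t))=0$ for all $i\notin S$, so $Au_g$ vanishes outside $S$. Since $S$ does not meet the levels after $L_j$, the shift vanishes outside $S\cap L_j$. If $|L_j|\neq2$, then \eqref{eq:normal} becomes $D_j(Au_g)_{L_j}=\lambda a_{L_j}$, which is the stated formula.
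\end{proof}

The responses to single aggregates also determine the responses to joint interventions. Suppose that the outcome of setting $k$ linearly independent linear aggregates is differentiable at $0$, and let $N$ be their span. For nonzero $a\in N$, Lemma~\ref{lem:order} shows that $\sigma_a(t)$ is the outcome of setting all $k$ aggregates to their values at $\sigma_a(t)$. So $u_a$ lies in the range of the joint derivative. This range has dimension $k$, and no nonzero $a\in N$ vanishes at all these vectors, so they span it. The derivative is a right inverse of the $k$ aggregates, and hence is determined by its range.

We now draw two consequences. In both, $\G$ is rich and $s$ is coherent.

\begin{corollary}\label{cor:acyclic}
Suppose that the graph is acyclic and has a directed path from $X_i$ to $X_k$, where $i\neq k$. Let $g$ be as in Theorem~\ref{thm:structure}(c), with $i,k\in S$. Unless $\{i,k\}$ is a level, $(u_g)_i=(Au_g)_i=0$. The exception cannot arise if some path from $X_i$ to $X_k$ has more than one edge.
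\end{corollary}

\begin{proof}
By (b) and acyclicity, a level of size other than 2 contains no edge. If $X_i$ and $X_k$ are in the same level, then by (a) so is every path between them. The level must then be $\{i,k\}$, and every such path is a single edge. Otherwise, $X_i$ is in an earlier level than $X_k$, and (c) applies.
\end{proof}

The exception also disappears if the rule shifts both equations when we intervene on $X_i+X_l$ for some third variable $X_l$, such as the same quantity in a second patient. By (c), $X_i$ and $X_l$ then share a level.

This settles Example~\ref{ex:chol}. There $\HDL$, $\LDL$, and $\VLDL$ share a level, and the shift for $\TOT$ gives their weights up to a common factor. This level contains no edge, so $\TRI$ comes later, and only its equation is shifted when we intervene on the estimate.

\begin{corollary}\label{cor:bounded}
Suppose that $n\ge3$, and that at least one of the following holds:
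\begin{itemize}
\item[(i)] the responses $u_a$ are bounded as $a$ ranges over unit vectors;
\item[(ii)] $u_a\neq u_b$ whenever $a$ and $b$ are linearly independent.
\end{itemize}
Then $A$ is reciprocal. In particular, the graph has no one-way edge.
\end{corollary}

\begin{proof}
By (b), it suffices to show that there is only one level. If not, choose $i\in L_1$ and $k\in L_m$, and let $a=e_i+\varepsilon e_k$ with $\varepsilon\neq0$. By (c), $(u_a)_i=0$, so $(u_a)_k=1/\varepsilon$. Letting $\varepsilon\to0$ contradicts (i). Now take $\varepsilon=1$ and $b=e_k$. By (c), both $u_a$ and $u_b$ are multiples of $A^{-1}e_k$. Both have $k$th entry 1, so they are equal, which contradicts (ii).
\end{proof}

Condition (i) holds if $u_a$ is continuous in $a$. Condition (ii) is a first-order form of the reversibility axiom, D5 in BHH. If $u_a=u_b$ and the outcomes are linear in $t$ near $0$, then setting $a$ to $t$ makes $b=t$, and setting $b$ to $t$ produces the same state, although neither has the value $t$ in the actual state. Reversibility forbids this. We ask for it only when $a$ and $b$ can vary independently, since it plainly fails for one quantity measured in two units.

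\section{The existence of coherent rules}\label{sec:existence}

We next show that the behavior described in Theorem~\ref{thm:structure} occurs. Given an ordered partition $L_1,\dots,L_m$, write $x_{<j}$ for the restriction of $x$ to the levels before $L_j$. Call the model \emph{layered} with respect to this partition if, for each $j$,
\[
r_{L_j}(x)=A_{L_j}x_{L_j}-h_j(x_{<j}),
\]
where $h_j$ is continuously differentiable and $L_j$ is of one of two types:
\begin{itemize}
\item[(I)] $A_{L_j}$ is reciprocal, with given weights $D_j$;
\item[(II)] $A_{L_j}=\begin{pmatrix}1&-p\\-q&1\end{pmatrix}$, with $|pq|<1$.
\end{itemize}
A model with continuously differentiable acyclic equations is layered with respect to any partition in which each equation depends only on earlier levels. The weights are then arbitrary.

\begin{theorem}\label{thm:existence}
A layered model has a coherent rule for the family of all continuous functions, and hence for every rich family. The rule can be chosen so that its responses to linear aggregates satisfy Theorem~\ref{thm:structure}(c) for the given levels, with the given weights on the levels of type (I).
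\end{theorem}

We would like to minimize the violation of the equations in $L_1$, then in $L_2$, and so on. This works on affine subspaces, but on other unbounded sets the minimum may not be attained. To repair it, we use a theorem of Meshulam \cite{Mesh}: \emph{in a finite-dimensional Euclidean space, every sequence obtained from a point by successive orthogonal projections onto members of a finite family of affine subspaces is bounded.}

It follows that the whole orbit of a point, under all finite compositions of these projections, is bounded. For if one orbit were unbounded, then every orbit would be, because projections do not increase distances. We could then concatenate compositions to get an unbounded sequence.

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $c_j(x_{<j})=A_{L_j}^{-1}h_j(x_{<j})$ be the value that the equations give to $L_j$, and let $y_j(x)=x_{L_j}-c_j(x_{<j})$. Then $r_{L_j}(x)=A_{L_j}y_j(x)$.

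\emph{Step 1: costs.} We assign a cost to each $y\in\RR^{L_j}$. For type (I), it is $y^{\top}D_jA_{L_j}y$. For type (II), choose $w_1,w_2>0$ with $|p|w_1<w_2$ and $|q|w_2<w_1$, and put $\rho=A_{L_j}y$. The cost is the pair
\[
(w_1|\rho_1|+w_2|\rho_2|,\ |\rho_1|),
\]
with pairs ordered lexicographically. For both types, $0$ is the unique cheapest point, and we claim the following.
\begin{itemize}
\item[(*)] If $C$ has full row rank, then $\{y:Cy=t\}$ has a unique cheapest point, which depends linearly on $t$. If the equations $Cy=t$ just fix the coordinates in some $T\subseteq L_j$, then this point satisfies $(A_{L_j}y)_i=0$ for $i\in L_j\setminus T$.
\end{itemize}
For type (I), this is least squares, and the gradient of the cost is $2D_jA_{L_j}y$. For type (II), only lines need to be checked. On a line that misses $0$, the first component of the cost is minimized at a vertex or along an edge of a parallelogram. On an edge, $|\rho_1|$ has a unique minimum. The cost is multiplied by $|t|$ when $y$ is multiplied by $t$, which gives linearity. Finally, if the first coordinate is fixed, changing the second by $\delta$ changes $\rho_2$ by $\delta$ and $\rho_1$ by $-p\delta$. Since $|p|w_1<w_2$, the minimum has $\rho_2=0$. The other case is symmetric.

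\emph{Step 2: affine subspaces.} Let $H$ be given by linearly independent linear equations with right-hand side $t$. By Gaussian elimination, starting from the last level, we can rewrite them as groups of equations
\[
C_jx_{L_j}+C_j'x_{<j}=t_j,\qquad j=1,\dots,m,
\]
where each $C_j$ has full row rank (possibly with no rows) and the $t_j$ depend linearly on $t$. Every choice of $x_{<j}$ that satisfies the groups before $j$ extends to a point of $H$. So $H$ has a unique point $\gamma(H)$ that lexicographically minimizes the costs of $y_1,\dots,y_m$. It is computed one level at a time, taking $y_j$ to be the cheapest solution of
\[
C_jy=t_j-C_j'x_{<j}-C_jc_j(x_{<j}).
\]
By (*), $\gamma(H)$ is a continuously differentiable function of $t$, and it is $0$ when $t=0$.

Write $x^S=\gamma(\{z:z_S=x_S\})$. By (*), $x^S$ satisfies the equations of all the variables outside $S$. Moreover,
\begin{equation}\label{eq:update}
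x^S_{L_j}=c+\Pi_{j,S}(x_{L_j}-c),\qquad\text{where }c=c_j(x^S_{<j}),
\end{equation}
and $\Pi_{j,S}\,y$ is the cheapest point that agrees with $y$ on $S\cap L_j$.

\emph{Step 3: large compact sets that ordinary interventions do not leave.} We claim that for each $R$ there is a compact set $B\supseteq[-R,R]^n$ such that $x^S\in B$ for all $x\in B$ and all $S$. We construct $B=B_1\times\dots\times B_m$ by induction on the level. Given $B_1,\dots,B_{j-1}$, the functions $c_j$ and $h_j$ are bounded on their product. It suffices to find a compact $B_j$ that contains $[-R,R]^{L_j}$ and is preserved by the maps
\[
z\mapsto c+\Pi_{j,S}(z-c),
\]
for all $S$ and all values $c$ that $c_j$ takes on this product.

For type (I), enclose these values in a polytope. When $c$ is a vertex of the polytope, the map is the orthogonal projection onto an affine subspace, for the inner product $D_jA_{L_j}$. There are finitely many such maps. By Meshulam's theorem, the orbits of the vertices of $[-R,R]^{L_j}$ under them are bounded. Let $B_j$ be the closed convex hull of these orbits. The maps are continuous and affine in $z$, so they preserve $B_j$. They are also affine in $c$, so $B_j$ is preserved for all $c$ in the polytope.

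For type (II), take $B_j=\{z:|z_1|\le\kappa w_2,\ |z_2|\le\kappa w_1\}$. The possible images of $z$ are $z$, $c$, $(z_1,qz_1+\beta_2)$, and $(pz_2+\beta_1,z_2)$, where $\beta$ is the corresponding value of $h_j$. Since $|q|w_2<w_1$ and $|p|w_1<w_2$, they all lie in $B_j$ if $\kappa$ is large enough. By \eqref{eq:update}, this proves the claim.

\emph{Step 4: the rule.} Choose sets $B^1\subseteq B^2\subseteq\cdots$ as in Step 3, with $B^k\supseteq[-k,k]^n$, and let $\nu(x)$ be the least $k$ such that $x\in B^k$. Order the states lexicographically: first by $\nu$, then by the costs of $y_1,\dots,y_m$, and then by the coordinates $x_1,\dots,x_n$. Every nonempty closed set has a least element. Indeed, its points with the smallest $\nu$ form a compact set, and all the remaining criteria are continuous. Let $s(I)$ be the least element of $[I]$.

R1 and R2 are immediate, and $s(\emptyset)=0$. Suppose that $I$ sets only the base variables in $S$. For every $x\in[I]$ we have $x^S=\gamma([I])$, and $\nu(x^S)\le\nu(x)$ by Step 3. So $s(I)=\gamma([I])$, which proves R3. If $I$ sets linearly independent linear aggregates to small values, then $\gamma([I])\in B^1$, so again $s(I)=\gamma([I])$. Now R4 follows from Step 2.

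Finally, suppose that $I$ sets one linear aggregate $a$, with support $S$ and last level $L_j$, to a small value. At the outcome, $y_k=0$ for $k\neq j$. So the earlier levels stay at $0$, and the residual vanishes outside $L_j$. For type (I), $y_j$ is a multiple of $(D_jA_{L_j})^{-1}a_{L_j}$, so $r_{L_j}$ is a multiple of $D_j^{-1}a_{L_j}$. For type (II), the residual vanishes outside $S$ by (*). This gives Theorem~\ref{thm:structure}(c).
\end{proof}

When the levels are singletons, a small intervention on a linear aggregate under this rule is exactly the BHH intervention that disconnects its last component. When a level is of type (II) with $p=0$ and $q\neq0$, we have a cause and its effect in one level. For small $\varepsilon$, the rule changes $X_1+\varepsilon X_2$ by shifting the equation of the cause $X_1$. So the exception for two variables cannot be removed from Theorem~\ref{thm:structure} or Corollary~\ref{cor:acyclic}.

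For linear models, the two theorems combine to give a complete answer.

\begin{theorem}\label{thm:linear}
Let $\G$ be rich. A linear model with $A$ invertible has a coherent rule iff, for every strongly connected component $K$ of its graph, either
\begin{itemize}
\item $|K|\neq2$ and $A_K$ is reciprocal, or
\item $K=\{i,k\}$ and $|A_{ik}A_{ki}|<1$.
\end{itemize}
\end{theorem}

\begin{proof}
If the condition holds, then the model is layered with respect to its components, listed in causal order, and Theorem~\ref{thm:existence} applies.

Conversely, suppose that $s$ is coherent. Components of size 1 are trivial. A component of size at least 3 lies within one level by Theorem~\ref{thm:structure}(a), and a principal submatrix of a reciprocal matrix is reciprocal, so (b) gives the claim.

Suppose that $K=\{1,2\}$, and let $p=-A_{12}$ and $q=-A_{21}$. Put $z(t)=(t,qt,0,\dots,0)$. Starting from $z(t)$, fix all the base variables but $X_1$. By R3, the outcome is $(pqt,qt,0,\dots,0)$. From there, fixing all but $X_2$ gives $z(pqt)$. By Lemma~\ref{lem:order}, $z(pqt)\preceq z(t)$ for all $t$. If $|pq|\ge1$ and $pq\neq1$, it follows that $\{z(t):|t|\ge1\}$ has no least element. This set is the union of two closed rays, so richness gives a contradiction. Finally, $pq\neq1$, because $1-pq=\det A_K$ is a factor of $\det A$.
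\end{proof}

The loop of Example~\ref{ex:loop} is a component of size 3 with one-way edges, so it has no coherent rule. This is typical. In a reciprocal matrix, the product of the entries along a cycle equals the product along the reversed cycle. So if a graph has a directed cycle of length at least 3, then for almost all choices of its coefficients the linear model has no coherent rule.

Our last example shows that we cannot drop richness or the condition on pairs in R4.

\begin{example}\label{ex:needed}
Consider again the loop of Example~\ref{ex:loop}. If $\G$ contains only the linear functions, then each $[I]$ is an affine subspace $z+K$. Let $s(I)$ be the point $x$ in it such that $Ax$ is orthogonal to $K$. Since $v^{\top}Av\ge(1-|\varepsilon|)\,v^{\top}v$, this point exists, is unique, and depends linearly on $z$. Conditions R1--R4 all hold.

Now let $\G$ contain all continuous functions. Order the states by the $\ell_1$ norm $\|r(x)\|_1$, breaking ties by $|r_1|,|r_2|,|r_3|$ and then by the coordinates. Choosing least elements gives R1 and R2. For R3, let $x$ solve an ordinary intervention on $S$, and let $v$ vanish on $S$. Then
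\[
\|r(x+v)\|_1\ge\|r(x)\|_1+(1-|\varepsilon|)\|v\|_1,
\]
so $x$ is the outcome. On a plane $a(x)=t$ with $t\neq0$, the norm is minimized on a face of an octahedron, where the $|r_i|$ determine the point. So the outcome is linear in $t$. Thus this rule satisfies everything except the part of R4 that concerns pairs.
\end{example}

\section{Discussion and Related Work}\label{sec:discussion}

We have described, to first order and outside levels of size two, how a coherent rule for a rich family must treat linear aggregates. We have also determined which linear models have such a rule. These results bear on several other lines of work.

First, many authors deal with ambiguous interventions by specifying how they are implemented. This is the role of disconnection in BHH, and of the choice of equation to replace in Mooij's bipartite models \cite{Mooij}. Others specify a distribution over implementations \cite{BEH,Zhu,Tsao}. Tsao et al.\ \cite{Tsao} show how much the effect of a single linear aggregate depends on that choice. Theorem~\ref{thm:structure} shows that the choices for different aggregates cannot be made independently if together they are to form a coherent rule. J{\o}rgensen, Gresele, and Weichwald \cite{JGW} prove an impossibility theorem for a different problem, that of deciding which actions count as interventions in a given model.

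Second, Lemma~\ref{lem:order} says that a coherent rule is a closest-world semantics in the style of Stalnaker \cite{Stal}. Halpern \cite{Hal13} showed that acyclic models correspond to a class of closest-world structures, while models that merely have unique solutions need not. Zhang \cite{Zhang} characterized the models that validate Lewis's logic. Both consider ordinary interventions. By Example~\ref{ex:needed}, having a closeness order is much weaker than having a coherent rule. What restricts the order so severely is the requirement that small effects add.

Third, the structure that we arrive at is familiar from statistics. Reciprocity is the condition for linear equations to be the conditional means of a Gaussian distribution \cite{Besag}. Ordered blocks of reciprocal equations give Gaussian chain graphs, under the equilibrium interpretation of Lauritzen and Richardson \cite{LR}. The formula in Theorem~\ref{thm:structure}(c) is then the change in the conditional mean of one level, given the aggregate and the earlier levels. We obtained this structure without any probabilistic assumptions. Csisz\'ar \cite{Csi} obtains least squares from consistency together with continuity, locality, and invariance axioms. We assume none of the last three, which is why a sequence of levels can appear. Building a norm from a bounded semigroup of matrices, as in Step 3 of Lemma~\ref{lem:euclid}, is a standard device \cite{RS,BW}. The work there lies in getting boundedness from an order that need not be continuous.

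We end with some limits of our results. Theorem~\ref{thm:structure} describes small interventions, and does not say how a change is divided in a level of size two. For nonlinear models with feedback, we have a necessary condition and a sufficient one, but they do not match. Our proof uses infinitely many derived variables, and we do not know whether finitely many already exclude a coherent rule for the loop of Example~\ref{ex:loop}. Finally, if a rule is chosen at random from the coherent rules, then our results apply to each choice. It would be interesting to know what happens if only the \emph{expected} outcome is required to be differentiable.

\end{document}
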